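\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Jeffreys decay rates as quasi-reference priors:\\ a short proof by dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In objective Bayesian analysis, an improper Jeffreys prior is sometimes replaced by the power law that it follows at the boundary of the parameter space. A theorem of Van Biesbroeck justifies this practice: among all power laws, that one is a quasi-reference prior for the $\alpha$-divergence. In this paper, we give a short and elementary proof of the theorem. Jensen's inequality shows that any power law that performs at least as well as the candidate is close to it in $L^1$, and the exponent is then read from the masses of an interval and of its dilation. This one argument covers finite and infinite boundaries, includes the critical exponent, and gives both the existence and the convergence of the optimal priors. An example shows in which sense the solution is unique.
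\end{abstract}

\section{Introduction}

A Bayesian study has to start from a prior, even when nothing is known about the parameter. Reference prior theory \cite{Bernardo1979,Berger2009} answers this need by selecting the prior under which the observations are expected to be most informative. In regular models and without constraints, the outcome is the Jeffreys prior, whether information is measured by the Kullback--Leibler divergence \cite{Clarke1994} or by an $\alpha$-divergence \cite{VB2023}.

The Jeffreys prior can be expensive to evaluate, and simpler priors with similar tails have been proposed in its place, for instance for Gaussian processes \cite{Gu2019}. Van Biesbroeck \cite{VB2024} gave this idea a theoretical basis. His Theorem~4.1 states that if the Jeffreys prior is equivalent to a non-integrable power law at an endpoint of an interval, then this power law is the limit of the best power laws on growing compact subintervals. To our knowledge, the original proof is the only one available. It runs over several pages of asymptotic estimates, and it divides into cases according to both the exponent of the Jeffreys prior and that of its competitor.

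Our contribution is a proof of the same theorem without these cases. We keep from \cite{VB2024} the observation that the criterion is a divergence from the Jeffreys prior, and we combine it with three classical ideas. The first is that R\'enyi divergences of order at least $1/2$ dominate the squared Hellinger distance \cite[Equation~(7) and Theorem~3]{vanErven2014}. The second is to compare a minimizer with a good candidate through the triangle inequality, as in minimum distance estimation \cite{Beran1977}. The third is that the exponent of a power law is determined by the ratio of the masses of a set and of its dilation, a fact used in tail index estimation \cite{Carpentier2015}. What we need from each takes a few lines and is proven below.

Sections~\ref{sec:framework} and~\ref{sec:defs} fix the framework and the definitions. The theorem is stated in Section~\ref{sec:results}, where we also comment on the other family of constraints studied in \cite{VB2024}. Section~\ref{sec:discussion} compares the two proofs, and Section~\ref{sec:example} presents an example about uniqueness. The proofs are gathered in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes. Readers who know \cite{VB2024} need only Section~\ref{sec:mainproof}.

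\section{Bayesian framework}\label{sec:framework}

We consider a model with likelihood $\ell(y|\theta)$ with respect to a measure $\mu$, where $\theta\in\Theta\subset\RR^d$, and we write $\ell_k$ for the likelihood of $k$ independent observations. A \emph{prior} is a non-negative, locally bounded and a.e.\ continuous density on $\Theta$, not a.e.\ zero, and considered up to a positive factor. We use the same letter for a density and for the measure it defines. Given a class of priors $\cP$ and a compact set $K\subset\Theta$, we denote by $\cP_K$ the set of re-normalized restrictions $\pi\mathbf 1_K/\pi(K)$, for $\pi\in\cP$ with $\pi(K)>0$.

A sequence $(\pi_i)_i$ converges \emph{Q-vaguely} to $\pi$ if there are constants $z_i>0$ such that $z_i\int h\pi_i\to\int h\pi$ for every continuous function $h$ with compact support in $\Theta$. A non-zero limit is unique up to a positive factor \cite[Definition~2.2 and Theorem~2.5]{Bioche2016}.

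\paragraph{Notations and assumptions}
We fix $\alpha\in(0,1)$. The Jeffreys density is $J=|\det\cI|^{1/2}$, where $\cI$ is the Fisher information matrix. We assume that $J$ and $J^{-\alpha}$ are integrable on compact subsets of $\Theta$. This holds whenever $\cI$ is continuous and non-singular. It is weaker than the local upper and lower bounds on $J$ that are used in \cite[Section~7.2]{VB2024}.

\section{Reference and quasi-reference prior definitions}\label{sec:defs}

Let $p$ be a prior of mass one on a compact set $K\subset\Theta$, and let $m_k(\mathbf y)=\int_K\ell_k(\mathbf y|\theta)p(\theta)\,d\theta$. The $D_\alpha$-mutual information is
\[
I_{D_\alpha}(p|k)=\frac{1}{\alpha(1-\alpha)}\Big(1-\int_K\int m_k(\mathbf y)^{\alpha}\ell_k(\mathbf y|\theta)^{1-\alpha}\,d\mu^{\otimes k}(\mathbf y)\,p(\theta)\,d\theta\Big).
\]
The setting of \cite{VB2024}, which is also ours, is that of regular models in which
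\begin{equation}\label{eq:l}
\lim_{k\to\infty}k^{d\alpha/2}\Big(I_{D_\alpha}(p|k)-\frac1{\alpha(1-\alpha)}\Big)=l(p):=C_\alpha\int_Kp^{1+\alpha}J^{-\alpha},
\end{equation}
where $C_\alpha<0$ depends only on $\alpha$ and $d$. Sufficient conditions are given in \cite[Theorem~1 and Remark~5]{VB2023}. In this setting, maximizing the mutual information asymptotically means maximizing $l$, and we state the definitions directly in those terms.

We call \emph{exhaustion} an increasing sequence $(\Theta_i)_i$ of compact sets of positive measure, with union $\Theta$, such that for large $i$ the set $\Theta_i$ lies in the interior of $\Theta_{i+1}$ relative to $\Theta$. Such sequences are called openly increasing in \cite{VB2024}.

\begin{defi}[{\cite[Definitions~3.1 and~3.4]{VB2024}}]\label{def:ref}
Let $\cP$ be a class of priors and $\pi^*\in\cP$.
\begin{itemize}
\item[(i)] $\pi^*$ is a \emph{$D_\alpha$-reference prior} over $\cP$ if, for some exhaustion and every $i$, its re-normalized restriction to $\Theta_i$ maximizes $l$ over $\cP_{\Theta_i}$.
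\item[(ii)] $\pi^*$ is a \emph{quasi $D_\alpha$-reference prior} over $\cP$ if, for some exhaustion, there are maximizers $\pi_i^*$ of $l$ over $\cP_{\Theta_i}$ that converge Q-vaguely to $\pi^*$.
\end{itemize}
\end{defi}

In \cite{VB2024}, item (ii) asks that $\pi_i^*$ be a $D_\alpha$-reference prior on the parameter space $\Theta_i$. This is the same requirement, because the constant sequence is an exhaustion of a compact set, and any other exhaustion eventually coincides with it.

\section{Constrained reference priors}\label{sec:results}

\subsection{Power-law priors and Jeffreys' asymptotics}

Let $\Theta\subset\RR$ be an interval $[c,b)$ or $(b,c]$. We set $r(\theta)=|\theta-b|$ if $b$ is finite and $r(\theta)=|\theta|$ otherwise, and we consider the class
\[
\hat\cP=\{\pi\propto r^u,\ u\in\RR\}.
\]
When $b$ is infinite, it is understood that $0\notin\Theta$, which is necessary for all these functions to be priors (see also Remark~\ref{rem:zero}). The result we prove is the following.

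\begin{thm}[{\cite[Theorem~4.1]{VB2024}}]\label{thm:main}
Suppose that $J(\theta)\sim C\,r(\theta)^a$ as $\theta\to b$, with $C>0$, and that either
\begin{itemize}
\item $b\in\RR$ and $a\le-1$, or
\item $|b|=\infty$ and $a\ge-1$.
\end{itemize}
Then $\pi^*\propto r^a$ is a quasi $D_\alpha$-reference prior over $\hat\cP$, and it is the only one that arises from an exhaustion by intervals.

More precisely, for every exhaustion $(\Theta_i)_i$ by intervals, $l$ attains its maximum over $\hat\cP_{\Theta_i}$ for all large $i$. Every sequence of maximizers $\pi_i^*\propto r^{u_i}\mathbf 1_{\Theta_i}$ satisfies $u_i\to a$ and converges Q-vaguely to $\pi^*$.
\end{thm}

The proof is in Section~\ref{sec:mainproof}. Its idea is that on a large $\Theta_i$, the prior $r^a$ is almost as good as $J$ itself. A power law $r^u$ that is at least as good must then give almost the same mass as $r^a$ to every set, and two sets are enough to identify $u$.

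The proof in \cite{VB2024} also works with exhaustions by intervals. Section~\ref{sec:example} shows that uniqueness does not extend to arbitrary exhaustions.

\subsection{Moment constraints}

The second strategy of \cite{VB2024} constrains a moment $\int\pi g$ and leads to the prior $Jg^{1/\alpha}$. It is independent of Theorem~\ref{thm:main}. We record that the optimality of this prior also has a short proof, by the usual tangent inequality for convex functions. On compact sets, this is a case of \cite[Proposition~4.4]{VB2024}.

\begin{prop}\label{prop:moment}
Let $K\subset\Theta$ and $g:K\to(0,\infty)$ be measurable, and let $l$ be given by the integral in \eqref{eq:l}. Suppose that $p^*\propto Jg^{1/\alpha}$ is a probability density on $K$ with $\int_Kp^*g<\infty$. Then $p^*$ is the a.e.\ unique maximizer of $l$ among the probability densities $p$ on $K$ such that $\int_Kpg=\int_Kp^*g$.
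\end{prop}

\begin{rem}
Theorem~4.8 of \cite{VB2024} concerns a class of priors defined by prescribing the mean of $g$ on each set $\Theta_i$ of an exhaustion. Its conclusion requires, by Definition~\ref{def:ref}, that $Jg^{1/\alpha}$ belong to this class. When it does, Proposition~\ref{prop:moment} with $K=\Theta_i$ shows that it is a $D_\alpha$-reference prior, and hence a quasi $D_\alpha$-reference prior.
\end{rem}

\begin{rem}
Theorem~4.7 of \cite{VB2024} assumes that $Jg^{1/\alpha}$ and $Jg^{1+1/\alpha}$ are integrable, so that Proposition~\ref{prop:moment} applies with $K=\Theta$. However, that theorem is stated for classes in which $\int\pi g$ is only required to be finite, and in that form it does not hold. Take $\Theta=(0,1]$, $J(\theta)=1/\theta$ and $g(\theta)=\theta$. The statement would make $\theta^{1/\alpha-1}$ a $D_\alpha$-reference prior over all positive proper priors. Yet on any compact set $K\subset[t,1]$ of positive measure, with $t>0$, the proper prior $1/\max(\theta,t)$ coincides with $J$. It is therefore strictly better on $K$, by Proposition~\ref{prop:moment} applied with the constant function $1$ in place of $g$. Fixing the value of the moment, as is done in the computations of \cite[Section~3.3]{Baillie2025}, leads to the problem solved by Proposition~\ref{prop:moment}.
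\end{rem}

\section{Discussions}\label{sec:discussion}

The original proof of Theorem~\ref{thm:main} estimates the criterion at every exponent $u$. For $\Theta=(0,1]$ and $a<-1$, the integrals involved change behavior at $u=(\alpha a-1)/(1+\alpha)$ and at $u=-1$, which creates three ranges. The first is handled by a uniform asymptotic equivalent, a coercivity argument and a study of subsequential limits. Each of the other two needs its own lower bound. Further estimates treat $a=-1$, and substitutions treat the other domains.

The proof below evaluates the criterion at the single exponent $u=a$. All the competitors are controlled together by one non-asymptotic inequality. Since this inequality confines them to a small interval around $a$, it gives the existence of a maximizer along with its limit. The hypothesis on $a$ is used only through $\int_\Theta r^a=\infty$, which is why $a=-1$ needs no special treatment.

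\section{An example}\label{sec:example}

Definition~\ref{def:ref} allows disconnected compact sets. Such a set can place nearly all the Jeffreys mass on a remote and relatively narrow interval. The best exponent then reflects the local slope of $J$ there, which an asymptotic equivalent does not control.

\begin{prop}\label{prop:example}
There is a smooth positive function $J$ on $\Theta=[1,\infty)$, with $J(\theta)\to1$ as $\theta\to\infty$, for which both $\pi(\theta)\propto1$ and $\pi(\theta)\propto\theta$ are quasi $D_\alpha$-reference priors over $\hat\cP$.
\end{prop}

This $J$ is the Jeffreys density of the model $\mathcal N(\int_1^\theta J,\,1)$, a reparameterized Gaussian location model. Thus, when $r^a$ is called \emph{the} quasi-reference prior, a restriction on the exhaustions such as the one in Theorem~\ref{thm:main} has to be understood.

\section{Detailed proofs}\label{sec:proofs}

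\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

After a translation and a reflection, we have either $\Theta=(0,c]$ and $b=0$, or $\Theta=[c,\infty)$ and $b=\infty$. In both cases $c>0$ and $r(\theta)=\theta$.

On a compact set $K\subset\Theta$ of positive measure, let $p_u$ and $q$ be the probability densities proportional to $\theta^u$ and to $J$, and put
\[
R(u)=\int_Kp_u^{1+\alpha}q^{-\alpha}.
\]
By \eqref{eq:l}, maximizing $l$ over $\hat\cP_K$ amounts to minimizing $R$. The function $R$ is finite, and it is continuous by dominated convergence.

\begin{lem}\label{lem:key}
Let $v\in\RR$ and $\eps=4\big(2-2R(v)^{-1/(2\alpha)}\big)^{1/2}$. Let $\lambda>0$, and let $A$ be an interval such that $A\subset K$, $\lambda A\subset K$ and $p_v(A)>\eps$. Then every $u$ with $R(u)\le R(v)$ satisfies
\[
|\lambda^{u+1}-\lambda^{v+1}|\le\frac{(1+\lambda^{v+1})\,\eps}{p_v(A)-\eps}.
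\]
\end{lem}

\begin{proof}
Jensen's inequality for the convex function $x\mapsto x^{-1/(2\alpha)}$ gives
\[
\int_K\sqrt{p_uq}=\int_K\big[(p_u/q)^\alpha\big]^{-1/(2\alpha)}p_u\ \ge\ R(u)^{-1/(2\alpha)}\ \ge\ R(v)^{-1/(2\alpha)}.
\]
As $\|\sqrt{p_u}-\sqrt q\|_2^2=2-2\int_K\sqrt{p_uq}$, the number $\eps$ is well defined and $\|\sqrt{p_u}-\sqrt q\|_2\le\eps/4$. This applies in particular to $u=v$. By the Cauchy--Schwarz and triangle inequalities,
\begin{equation}\label{eq:L1}
\|p_u-p_v\|_1\le\|\sqrt{p_u}+\sqrt{p_v}\|_2\,\|\sqrt{p_u}-\sqrt{p_v}\|_2\le2\cdot\frac\eps2=\eps.
\end{equation}
By homogeneity, $p_w(\lambda A)=\lambda^{w+1}p_w(A)$ for every $w$. Therefore
\[
(\lambda^{u+1}-\lambda^{v+1})\,p_u(A)=\big[p_u(\lambda A)-p_v(\lambda A)\big]-\lambda^{v+1}\big[p_u(A)-p_v(A)\big].
\]
By \eqref{eq:L1}, each bracket is at most $\eps$ in absolute value, and $p_u(A)\ge p_v(A)-\eps$.
\end{proof}

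Now let $(\Theta_i)_i$ be an exhaustion by intervals. For large $i$, the endpoints of $\Theta_i$ are $c$ and $t_i$, with $t_i\to b$. We write $R_i$ and $p_{u,i}$ for the objects above when $K=\Theta_i$. They do not change when $J$ is multiplied by a constant, so we take $C=1$.

\paragraph{The candidate}
The hypothesis on $a$ says that $Z_i:=\int_{\Theta_i}\theta^a\,d\theta\to\infty$. It follows that $\int_{\Theta_i}f\sim Z_i$ for every locally integrable $f$ that is equivalent to $\theta^a$ at $b$. Indeed, for each $\eta>0$ we have $|f-\theta^a|\le\eta\theta^a$ outside a compact set, whence $|\int_{\Theta_i}f-Z_i|\le\eta Z_i+O(1)$. Applying this to $\theta^{a(1+\alpha)}J^{-\alpha}$ and to $J$, we obtain
\begin{equation}\label{eq:Ra}
R_i(a)=\frac{\int_{\Theta_i}\theta^{a(1+\alpha)}J^{-\alpha}}{Z_i}\,\bigg(\frac{\int_{\Theta_i}J}{Z_i}\bigg)^{\alpha}\longrightarrow1.
\end{equation}

\paragraph{Its competitors}
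Take $\lambda=2$ and $A_i=[t_i,c/2]$ if $b=0$, and take $\lambda=1/2$ and $A_i=[2c,t_i]$ if $b=\infty$. For large $i$, both $A_i$ and $\lambda A_i$ lie in $\Theta_i$. The set $\Theta_i\setminus A_i$ does not depend on $i$, so $p_{a,i}(A_i)\to1$. We apply Lemma~\ref{lem:key} with $v=a$. By \eqref{eq:Ra}, the corresponding $\eps$ tends to $0$. Hence $\lambda^{u+1}\to\lambda^{a+1}$ uniformly over $u$ in $S_i=\{u:\ R_i(u)\le R_i(a)\}$, and so
\begin{equation}\label{eq:S}
\sup_{u\in S_i}|u-a|\longrightarrow0.
\end{equation}

\paragraph{Existence and Q-vague convergence}
The set $S_i$ is closed and contains $a$, and by \eqref{eq:S} it is bounded for large $i$. For such $i$, the function $R_i$ attains its minimum over $S_i$, which is its minimum over $\RR$. Every minimizer $u_i$ lies in $S_i$, so $u_i\to a$. Consequently $\theta^{u_i}\mathbf 1_{\Theta_i}\to\theta^a$ uniformly on compact subsets of $\Theta$, and $p_{u_i,i}$ converges Q-vaguely to $\pi^*$. Discarding finitely many of the $\Theta_i$ gives an exhaustion as required in Definition~\ref{def:ref}(ii). Uniqueness follows from that of Q-vague limits. \qed

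\begin{rem}\label{rem:zero}
If $\Theta=[c,\infty)$ contains $0$, then $|\theta|^u$ is a prior only for $u\ge0$. For $a\ge0$ the theorem holds over this smaller class. The proof is the same, with $u\in[0,\infty)$ and $A_i=\Theta_i$.
\end{rem}

\begin{rem}
The prior $r^a$ remains a quasi $D_\alpha$-reference prior when $\Theta$ is also open at $c$ (compare \cite[Remark~4.2]{VB2024}), whatever the behavior of $J$ there. Let $c_i\to c$ strictly monotonically in $\Theta$, and apply the theorem to the interval between $c_i$ and $b$. We can then choose $t_i\to b$ strictly monotonically so that, on the compact interval between $c_i$ and $t_i$, a maximizer exists and satisfies $|u_i-a|\le1/i$. These intervals form the required exhaustion.
\end{rem}

\subsection{Proof of Proposition~\ref{prop:moment}}

We have $(p^*)^\alpha J^{-\alpha}=\kappa g$ for a constant $\kappa>0$, so $l(p^*)=C_\alpha\kappa\int_Kp^*g$ is finite. By strict convexity of $x\mapsto x^{1+\alpha}$,
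\[
p^{1+\alpha}J^{-\alpha}\ge(p^*)^{1+\alpha}J^{-\alpha}+(1+\alpha)\,\kappa g\,(p-p^*)\quad\text{a.e.},
\]
with equality only where $p=p^*$. The last term has integral zero. Integrating and multiplying by $C_\alpha<0$ gives the result. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

For $i\ge1$ let $\lambda_i=1+1/i$. Starting from $s_0=1$, we will choose inductively numbers $n_i>s_{i-1}+1$, and we set
\[
s_i=\lambda_i^2n_i,\qquad B_i=[n_i,s_i],\qquad\Theta_i=[1,s_{i-1}+1]\cup B_i.
\]
These sets form an exhaustion, since $\Theta_i\subset[1,s_i+1)\subset\Theta_{i+1}$ and $s_i\to\infty$. Once the $n_i$ are chosen, we take for $J$ any smooth function with values in $[1/2,5]$ that tends to $1$ and equals $\theta/n_i$ on each $B_i$. Such a function exists because the $B_i$ are separated by gaps, $1\le\theta/n_i\le\lambda_i^2\le4$ on $B_i$, and $\lambda_i\to1$.

Fix $n_1,\dots,n_{i-1}$, put $K=\Theta_i$ and $f(\theta)=\theta/n_i$, and let $n_i\to\infty$. The functions $f$, $J$ and $f^{1+\alpha}J^{-\alpha}$ coincide on $B_i$ and are bounded by $5$ on $[1,s_{i-1}+1]$. Each of their integrals over $K$ thus equals $n_i(\lambda_i^4-1)/2+O(1)$, uniformly in the choice of $J$. Hence $R(1)\to1$. The interval $A=[n_i,\lambda_in_i]$ satisfies $A\cup\lambda_iA=B_i$ and $p_1(A)\to1/(\lambda_i^2+1)>0$. By Lemma~\ref{lem:key} with $v=1$ and $\lambda=\lambda_i$, we can therefore fix $n_i$ so large that, for every such $J$,
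\[
\{u:\ R(u)\le R(1)\}\subset[1-1/i,\,1+1/i].
\]
As in the last step of Section~\ref{sec:mainproof}, maximizers of $l$ over $\hat\cP_{\Theta_i}$ exist and converge Q-vaguely to $\pi(\theta)\propto\theta$. On the other hand, Theorem~\ref{thm:main} with $a=0$ shows that $\pi(\theta)\propto1$ is a quasi $D_\alpha$-reference prior. \qed

\section{Conclusion}\label{sec:conclusion}

Two facts make the decay rate of an improper Jeffreys prior a quasi-reference prior. The tail carries almost all the mass on large compact intervals, and power laws that are close in $L^1$ on such intervals to that tail have almost its exponent. No asymptotic analysis of the competing priors is needed. Since the bound \eqref{eq:L1} uses neither the dimension nor the form of the priors, it may also serve for other classes whose parameters can be read from the masses of a few sets.

\begin{thebibliography}{99}

\bibitem{Baillie2025}
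N. Baillie, A. Van Biesbroeck and C. Gauchy (2025). Variational inference for approximate objective priors using neural networks. arXiv:2502.02364.

\bibitem{Beran1977}
R. Beran (1977). Minimum Hellinger distance estimates for parametric models. \emph{Annals of Statistics} 5, 445--463.

\bibitem{Berger2009}
J. O. Berger, J. M. Bernardo and D. Sun (2009). The formal definition of reference priors. \emph{Annals of Statistics} 37, 905--938.

\bibitem{Bernardo1979}
J. M. Bernardo (1979). Reference posterior distributions for Bayesian inference. \emph{Journal of the Royal Statistical Society, Series B} 41, 113--147.

\bibitem{Bioche2016}
C. Bioche and P. Druilhet (2016). Approximation of improper priors. \emph{Bernoulli} 22, 1709--1728.

\bibitem{Carpentier2015}
A. Carpentier and A. K. H. Kim (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statistica Sinica} 25. arXiv:1309.2585.

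\bibitem{Clarke1994}
B. S. Clarke and A. R. Barron (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. \emph{Journal of Statistical Planning and Inference} 41, 37--60.

\bibitem{Gu2019}
M. Gu (2019). Jointly robust prior for Gaussian stochastic process in emulation, calibration and variable selection. \emph{Bayesian Analysis} 14, 857--885.

\bibitem{VB2023}
A. Van Biesbroeck (2023). Generalized mutual information and their reference priors under Csizar $f$-divergence. arXiv:2310.10530.

\bibitem{VB2024}
A. Van Biesbroeck (2024). Properly constrained reference priors decay rates for efficient and robust posterior inference. arXiv:2409.13041.

\bibitem{vanErven2014}
T. van Erven and P. Harremo\"es (2014). R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory} 60, 3797--3820.

\end{thebibliography}

\end{document}
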